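# Reward Calibration at a Given Depth: Sharp Finite-Sample Rates and a Logarithmic Barrier for Exponential Tilting

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how accurately a generative distribution $P_0$ can be calibrated to a moment constraint from $n$ of its samples. Saravanan and Salla (2026) analyze ridge-regularized exponential tilting, with guarantees that require a sample size exponential in $B^2/\lambda$, where $B$ bounds the statistic and $\lambda$ is the ridge parameter. We show that the halfspace depth $\alpha$ of the target determines the correct answer. At fixed depth and small $\lambda$, the sample complexity is of order $\lambda^{-1}\exp(2B\sqrt{\omega/\lambda})$, where $\omega e^{1+\omega}=(1-\alpha)/\alpha$. Our bounds on parameter, moment, and KL error are dimension-free and minimax optimal up to universal constants. We then prove that the best worst-case calibration error of *any* fitted exponential tilt is $(2+o(1))B\omega/\log n$, and that ridge regularization attains it. Finally, we break this barrier with an average of capped tilts. It has the minimax calibration error $O(B/\sqrt{\alpha n})$ in every dimension and extends to unbounded statistics.

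## 1 INTRODUCTION

Calibrating a generative model means changing it as little as possible so that a statistic $T:\mathcal X\to\mathbb R^m$ has a prescribed mean $\mu$. When change is measured by KL divergence from the base model $P_0$, the problem is

$$\min_{Q\ll P_0}\ \mathrm{KL}(Q\|P_0)\quad\text{s.t.}\quad \mathbb E_Q[T]=\mu. \tag{1}$$

For interior targets, the solution is an exponential tilt $Q_\eta$. *Reward calibration* fits $\eta$ to Monte Carlo samples from $P_0$ (Smith et al., 2025). The empirical problem is feasible when $\mu$ lies in the convex hull of the sampled statistics, an event controlled by the halfspace depth of $\mu$ (Hayakawa et al., 2023).

Saravanan and Salla (2026) avoid infeasibility with a ridge penalty, in the tradition of Dudík et al. (2007). Their main guarantee (Theorem 3 there) bounds the parameter error at rate $n^{-1/4}$, up to a logarithm, and deduces moment and KL bounds. The same estimator is an instance of empirical maximum entropy on the mean. For that method, King-Roskamp et al. (2026, Theorem 3.1) prove the strongest earlier bound we know. In our notation it reads

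$$\mathbb E\|\hat\eta_\lambda-\eta_\lambda\|\le \frac{2B\,e^{2B\|\eta_\lambda\|}}{\lambda\sqrt n},\qquad \|\eta_\lambda\|\le \frac{2B}{\lambda}.$$

Neither guarantee uses depth, and neither determines how close a fitted model can come to satisfying the constraint.

**Contributions.** (i) We show that depth controls both the size of the regularized tilt and the second moment of its weights. (ii) We derive parameter, moment, and KL bounds with matching minimax lower bounds at every depth. (iii) We find the optimal worst-case calibration error of exponential tilting, including its leading constant. (iv) We give a one-pass estimator outside the exponential family that attains the optimal root-$n$ calibration error.

The table lists sample sizes that guarantee parameter error $\tau$ with constant probability. It takes $B=1$, $\lambda\le1/4$, and $\tau$ small, and omits universal constants.

| Result | Sample size |
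|---|---|
| Saravanan and Salla (2026) | $m\log n\cdot e^{8/\lambda}/(\lambda^2\tau^4)$ |
| King-Roskamp et al. (2026) | $e^{4\lVert\eta_\lambda\rVert}/(\lambda^2\tau^2)\le e^{8/\lambda}/(\lambda^2\tau^2)$ |
| Theorems 1 and 2 (sufficient and necessary) | $\exp\big(\min\{4/\lambda,\ 2\sqrt{\omega/\lambda}\}\big)/(\lambda\tau^2)$ |

## 2 SETUP: REGULARIZED TILTING AT A GIVEN DEPTH

Draw $X_1,\dots,X_n$ independently from $P_0$ and put $t_i=T(X_i)$. Define

$$A(\eta)=\log\mathbb E_{P_0}e^{\eta^\top T},\qquad A_n(\eta)=\log\frac1n\sum_{i=1}^n e^{\eta^\top t_i},\qquad \frac{dQ_\eta}{dP_0}=e^{\eta^\top T-A(\eta)}.$$

For $\lambda>0$, let $\eta_\lambda$ maximize $\eta^\top\mu-A(\eta)-\frac\lambda2\|\eta\|^2$. Let $\hat\eta_\lambda$ maximize the same expression with $A_n$ in place of $A$. The first-order conditions are

$$\nabla A(\eta_\lambda)+\lambda\eta_\lambda=\mu=\nabla A_n(\hat\eta_\lambda)+\lambda\hat\eta_\lambda. \tag{2}$$

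For $\alpha\in[0,1/2]$, let $\mathcal P(B,\alpha)$ be the class of problems $(P_0,T,\mu)$ with

$$\|T\|\le B\ \text{ a.s.},\qquad \|\mu\|\le B,\qquad \inf_{\|u\|=1}P_0\big(u^\top T\ge u^\top\mu\big)\ge\alpha. \tag{3}$$

The infimum is the halfspace depth of $\mu$. Taking $\alpha=0$ gives exactly the hypotheses of Saravanan and Salla. Define $\omega>0$ and $R$ by

$$\omega e^{1+\omega}=\frac{1-\alpha}{\alpha},\qquad R:=\min\left\{\frac{2B}{\lambda},\sqrt{\frac{\omega}{\lambda}}\right\}, \tag{4}$$

with $\omega=\infty$ when $\alpha=0$. Then $1/4<\omega\le\log(1/\alpha)$, and $\omega\sim\log(1/\alpha)$ as $\alpha\to0$.

Throughout, $\delta\in(0,1)$ and $L:=\log(4/\delta)$. The letters $c,C,C_0$ denote positive universal constants. All results hold in every dimension $m\ge1$.

**Lemma 1 (Depth localizes the tilt).** *On $\mathcal P(B,\alpha)$ we have $\|\eta_\lambda\|\le R$. In particular, $\|\mathbb E_{Q_{\eta_\lambda}}[T]-\mu\|\le\sqrt{\lambda\omega}$.*

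The classical Chernoff comparison between depth and the Cramér transform gives this with $\log(1/\alpha)$ in place of $\omega$. We need the exact value because $R$ enters an exponent. The proof is in Appendix B.

## 3 SHARP FINITE-SAMPLE GUARANTEES

The error of self-normalized importance sampling is governed by the second moment of the weights (Agapiou et al., 2017). Lemma 1 bounds the weights by $e^{2BR}$. For small $\lambda$, their second moment is smaller than this bound by a factor of order $\lambda/B^2$.

**Lemma 2 (Second moment of the weights).** *On $\mathcal P(B,\alpha)$, for every $\lambda>0$,*

$$\mathbb E_{P_0}\Big[\Big(\frac{dQ_{\eta_\lambda}}{dP_0}\Big)^2\Big]\le C\,\frac{\lambda}{B^2}\,\big(e^{2BR}-1\big).$$

Our main result is stated in terms of

$$\varepsilon_n:=\big(e^{2BR}-1\big)\frac Ln .$$

**Theorem 1 (Stability and calibration error at depth $\alpha$).** *Assume (3) and $n\ge C_0(1+B^2/\lambda)e^{2BR}L$. With probability at least $1-\delta$,*

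$$\|\hat\eta_\lambda-\eta_\lambda\|\le C\sqrt{\varepsilon_n/\lambda}, \tag{5}$$

$$\big\|\mathbb E_{Q_{\hat\eta_\lambda}}[T]-\mathbb E_{Q_{\eta_\lambda}}[T]\big\|\le C\sqrt{\lambda\varepsilon_n}, \tag{6}$$

$$\mathrm{KL}(Q_{\hat\eta_\lambda}\|Q_{\eta_\lambda})+\mathrm{KL}(Q_{\eta_\lambda}\|Q_{\hat\eta_\lambda})\le C\varepsilon_n. \tag{7}$$

*On the same event,*

$$\big\|\mathbb E_{Q_{\hat\eta_\lambda}}[T]-\mu\big\|\le\lambda\|\eta_\lambda\|+C\sqrt{\lambda\varepsilon_n}\le\sqrt{\lambda\omega}+C\sqrt{\lambda\varepsilon_n}. \tag{8}$$

Up to a constant, the sample-size condition covers the whole range in which the bound of Saravanan and Salla is informative. Indeed, (2) always gives $\|\hat\eta_\lambda-\eta_\lambda\|\le2B/\lambda$. With $k=B^2/\lambda$, their bound improves on this only if $n\ge c(e^{4k}-1)^2L/k^2$, which implies $n\ge c(1+k)e^{4k}L$.

No estimator improves on (5)–(7). In all our lower bounds, estimators may be randomized and may know everything except $P_0$.

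**Theorem 2 (Matching lower bounds).** *Let $\lambda\le B^2/4$, $\delta\le1/8$, $n\ge1$, and $\bar\varepsilon_n=\min\{\varepsilon_n,\lambda/B^2\}$. For every estimator $\tilde\eta$ there is a problem in $\mathcal P(B,\alpha)$ on which, with probability greater than $\delta$,*

$$\|\tilde\eta-\eta_\lambda\|\ge c\sqrt{\bar\varepsilon_n/\lambda},\qquad \big\|\mathbb E_{Q_{\tilde\eta}}[T]-\mathbb E_{Q_{\eta_\lambda}}[T]\big\|\ge c\sqrt{\lambda\bar\varepsilon_n},\qquad \mathrm{KL}(Q_{\tilde\eta}\|Q_{\eta_\lambda})\ge c\,\bar\varepsilon_n.$$

In the range of Theorem 1 we have $\bar\varepsilon_n=\varepsilon_n$. Below that range, every estimator has worst-case parameter error at least $c/B$. So for $\lambda\le B^2/4$ and $\delta\le 1/8$, the minimax sample complexity of parameter accuracy $\tau\le c/B$ is

$$\Theta\left(\frac{e^{2BR}L}{\lambda\tau^2}\right).$$

Proofs are in Appendix C.

## 4 TUNING THEORY: A LOGARITHMIC BARRIER

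The *calibration error* of a model $Q$ is $\|\mathbb E_Q[T]-\mu\|$. By (8), one should take $\lambda$ nearly as small as Theorem 1 permits. This choice is asymptotically optimal among all ways of selecting an exponential tilt.

**Theorem 3 (Exact minimax calibration error of exponential tilting).** *Fix $\alpha\in(0,1/2]$ and $\delta\in(0,1/3)$, and let $n\to\infty$.*

*(a) Set $\lambda_n=4B^2\omega/(\log n-3\log\log n)^2$. Uniformly over $\mathcal P(B,\alpha)$ and $m$, with probability at least $1-\delta$,*

$$\big\|\mathbb E_{Q_{\hat\eta_{\lambda_n}}}[T]-\mu\big\|\le(2+o(1))\frac{B\omega}{\log n}.$$

*(b) For $n\ge n_0(\alpha)$ and every estimator $\tilde\eta$, there is a problem in $\mathcal P(B,\alpha)$ on which, with probability at least $1/3$,*

$$\big\|\mathbb E_{Q_{\tilde\eta}}[T]-\mu\big\|\ge\frac{2B\omega}{\log n}-\frac{2B}{n}.$$

The problems in (b) are supported on three collinear points, and each admits an exactly calibrated tilt. The difficulty is statistical. A weak tilt leaves a bias, whereas a strong tilt may give a large weight to a point that the sample missed. Appendix D contains the proof.

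## 5 A ROOT-$n$ ESTIMATOR FROM CAPPED TILTS

Bounding the weights limits the influence of unseen points. This device is familiar from survey calibration (Deville and Särndal, 1992) and importance sampling (Ionides, 2008). Uffenheimer and Weinstein (2026) also discuss it as a way to sample tilts more cheaply. For $M\ge2$, let

$$K_M:=\inf\{\mathrm{KL}(Q\|P_0):\ \mathbb E_Q[T]=\mu,\ dQ/dP_0\le M\}.$$

This equals the value of (1) whenever the solution of (1) has density at most $M$. Depth supplies a feasible cap, by the standard inclusion of depth regions in the zonoid regions of Koshevoy and Mosler (1997).

**Lemma 3 (Depth gives bounded weights).** *If $T$ is integrable and $\mu$ has depth at least $\alpha>0$, then $K_M\le\log(1/\alpha)$ for all $M\ge1/\alpha$.*

**Averaged capped tilts.** Suppose $\|T-\mu\|\le b$. Put

$$\phi=\big(1,(T-\mu)/b\big),\qquad e_0=(1,0,\dots,0),\qquad \psi(z)=\cosh\|z\|,$$

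$$\Gamma=\sqrt{ML/n},\qquad \beta=\Gamma/M,\qquad \kappa=n\delta\log M.$$

Start from $S_0=0$ and $V_0=0$. For $i=1,\dots,n$, compute

$$\begin{aligned}
\theta_i&=\kappa\beta\, e^{-2\beta^2V_{i-1}}\nabla\psi(\beta S_{i-1}), & w_i(x)&=\min\{M,e^{\theta_i^\top\phi(x)}\},\\
g_i&=e_0-w_i(X_i)\phi(X_i), & S_i&=S_{i-1}+g_i,\qquad V_i=V_{i-1}+\|g_i\|^2 .
\end{aligned}\tag{9}$$

Output the model $\bar Q$ with $d\bar Q/dP_0\propto\bar w:=\frac1n\sum_iw_i$. To sample from it, draw $X\sim P_0$ and a uniform index $i$, and accept with probability $w_i(X)/M$.

The analysis combines the drift-plus-penalty method (Neely, 2010) with a hyperbolic-cosine potential (Spencer, 1977; Pinelis, 1994). The potential is discounted as in parameter-free online learning (Orabona and Pál, 2016).

**Theorem 4 (Dimension-free root-$n$ calibration).** *Assume $\|T-\mu\|\le b$ a.s., $K_M<\infty$, and $n\ge900ML$. With probability at least $1-\delta$,*

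$$\big\|\mathbb E_{\bar Q}[T]-\mu\big\|\le28\,b\,\Gamma\qquad\text{and}\qquad d\bar Q/dP_0\le2M.$$

*Moreover, in expectation over the sample,*

$$\mathbb E\,\mathrm{KL}(\bar Q\|P_0)\le(1+28\Gamma)K_M+3\delta\log(Mn).$$

On $\mathcal P(B,\alpha)$ with $\alpha>0$, take $b=2B$ and $M=1/\alpha$. The calibration error is then at most $56B\sqrt{L/(\alpha n)}$. For fixed $M$ and $\delta=1/n$, the expected KL cost exceeds $K_M$ by at most $O(\sqrt{\log n/n})$.

**Proposition 1 (Optimality among all reweightings).** *Let $0<\alpha\le1/4$, $\delta\le1/8$, and $n\ge L/\alpha$. Consider any procedure that outputs a weight function $\tilde w\ge0$, defining a model $d\tilde Q\propto\tilde w\,dP_0$. On some problem in $\mathcal P(B,\alpha)$, its calibration error is at least $\frac B{36}\sqrt{L/(\alpha n)}$ with probability greater than $\delta$.*

**Corollary 1 (Unbounded statistics).** *Let $T$ be integrable, let $\mu$ have depth at least $\alpha\in(0,1/2]$, and let $n\ge900L/\alpha$. For $b>0$, run (9) with $M=1/\alpha$ on the statistic $T^b=\mu+(T-\mu)\min\{1,b/\|T-\mu\|\}$. With probability at least $1-\delta$,*

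$$\big\|\mathbb E_{\bar Q}[T]-\mu\big\|\le28b\sqrt{\frac L{\alpha n}}+\frac2\alpha\,\mathbb E_{P_0}\big(\|T-\mu\|-b\big)_+ .$$

*If $\mathbb E_{P_0}e^{\|T-\mu\|/\sigma}\le2$, the choice $b=\sigma\log n$ makes this at most $C\sigma\log n\,\sqrt{L/(\alpha n)}$.*

These results are proved in Appendix E.

## 6 DISCUSSION, LIMITATIONS, AND CONCLUSION

**Practical guidance.** The residual $\lambda\hat\eta_\lambda$ in (2) measures the mismatch of the reweighted sample. The deployed model $Q_{\hat\eta_\lambda}$ also reweights points outside the sample, and Theorem 3 shows how costly this can be. At depth $\alpha$, a worst-case calibration tolerance $\tau\to0$ requires $\exp((2+o(1))B\omega/\tau)$ samples with a single tilt. With (9), $O(B^2/(\alpha\tau^2))$ samples suffice.

**Limitations and open directions.** The lower bounds are worst-case, and a fixed well-behaved model can have much smaller error. The tunings in Sections 4 and 5 use a lower bound on the depth, although the estimator in Theorem 1 does not. The KL guarantee in Theorem 4 holds in expectation and compares with models of density at most $M$. We do not have a high-probability version of it. Corollary 1 addresses the question of unbounded statistics raised by Saravanan and Salla, but it does so with a different estimator. We report no experiments.

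**Conclusion.** Halfspace depth governs the statistical accuracy of reward calibration as well as its feasibility. Ridge regularization is a minimax way to fit one exponential tilt, and averaging capped tilts is exponentially more sample-efficient in the worst case.

## A Additional notation and preliminaries

Replacing $(T,\mu,\lambda,\eta)$ by $(T/B,\mu/B,\lambda/B^2,B\eta)$ preserves depth and tilts, and it replaces $R$ by $BR$. **We therefore take $B=1$ in Appendices B–D.** The tools in this appendix are standard.

### A.1 The hyperbolic cosine and vector concentration

The function $\psi(z)=\cosh\|z\|$ is smooth. It satisfies $\|\nabla\psi\|\le\psi$, $\|\nabla^2\psi\|_{\rm op}\le\psi$, and $\psi(z+y)\le e^{\|y\|}\psi(z)$. For $\|y\|\le1/2$, Taylor's theorem gives

$$\psi(z+y)\le\psi(z)+\nabla\psi(z)^\top y+\psi(z)\|y\|^2\le\big(\psi(z)+\nabla\psi(z)^\top y\big)e^{2\|y\|^2}. \tag{10}$$

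The second inequality uses $\psi(z)+\nabla\psi(z)^\top y\ge\psi(z)/2$.

**Lemma 4 (Vector Bernstein inequality, after Pinelis, 1994).** *Let $d_1,\dots,d_n$ be martingale differences in a Euclidean space with $\|d_i\|\le b$, and fix $0<\beta\le1/(2b)$. Write $\mathbb E_{i-1}$ for conditional expectation given the past. With probability at least $1-\delta$,*

$$\Big\|\sum_id_i\Big\|\le\beta\sum_i\mathbb E_{i-1}\|d_i\|^2+\frac{\log(2/\delta)}\beta .$$

*If the $d_i$ are i.i.d. with $\mathbb E\|d_i\|^2\le\sigma^2$, then with probability at least $1-\delta$ their average has norm at most $2\sigma\sqrt{\log(2/\delta)/n}+2b\log(2/\delta)/n$.*

*Proof.* By the first inequality in (10), the process

$$\psi\Big(\beta\sum_{j\le i}d_j\Big)\exp\Big(-\beta^2\sum_{j\le i}\mathbb E_{j-1}\|d_j\|^2\Big)$$

is a supermartingale starting at $1$. Apply Markov's inequality and $\psi(z)\ge e^{\|z\|}/2$. For the second claim, take $\beta=\min\{\sqrt{\log(2/\delta)/(n\sigma^2)},\,1/(2b)\}$. □

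### A.2 Linearizing the mean map

The next lemma is a form of generalized self-concordance (Bach, 2010).

**Lemma 5.** *Let $F$ be the log-partition function of a law on the unit ball. Let $\Sigma=\nabla^2F(\eta)$ and $\|\Delta\|\le1/4$. Then*

$$\tfrac12\|\Sigma\Delta\|\le\|\nabla F(\eta+\Delta)-\nabla F(\eta)\|\le\tfrac32\|\Sigma\Delta\|.$$

*Proof.* For $s\in[0,1]$, the tilt at $\eta+s\Delta$ has density at most $e^{1/2}$ with respect to the tilt at $\eta$. Under it, $\Delta^\top T$ therefore has variance at most $e^{1/2}\Delta^\top\Sigma\Delta$.

The second derivative of $s\mapsto\nabla F(\eta+s\Delta)$ is $\mathbb E[(\Delta^\top\bar T)^2\bar T]$, where $\bar T$ is $T$ centered under this tilt. Since $\|\bar T\|\le2$, the first-order Taylor remainder has norm at most $e^{1/2}\Delta^\top\Sigma\Delta\le\frac12\|\Sigma\Delta\|$. □

### A.3 Testing two hypotheses

Let $\mathbb P,\mathbb P'$ be the laws of $n$ samples from $P,P'$, together with any independent randomness. Every event $E$ satisfies

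$$\max\{\mathbb P(E),\mathbb P'(E^c)\}\ge\max\Big\{\tfrac14e^{-n\mathrm{KL}(P'\|P)},\ \tfrac12\big(1-n\,\mathrm{TV}(P,P')\big)\Big\} \tag{11}$$

(Tsybakov, 2009, Theorem 2.2). If $n\mathrm{KL}(P'\|P)\le L/8$ and $\delta\le1/8$, the right side is at least $\frac14(\delta/4)^{1/8}>\delta$.

Our lower bounds use $T(x)=x$ on the real line. Placing the line on the first axis of $\mathbb R^m$ preserves depth. Tilts then depend only on the first coordinate of $\eta$, so the bounds hold for every $m$.

## B Proofs for Section 2 (Localization by depth)

Write

$$Q=Q_{\eta_\lambda},\qquad r=\|\eta_\lambda\|,\qquad Y=\eta_\lambda^\top(T-\mu),\qquad \zeta=\mathbb E_{P_0}e^Y,$$

so that $w:=dQ/dP_0=e^Y/\zeta$. We prove a quantitative form of Lemma 1. The scalar optimization behind $\omega$ also gives the Lambert-$W$ revenue formula of logit pricing (see Li and Huh, 2011).

**Lemma 6 (Localization with a deficit).** *Let $\alpha>0$ and $D=\omega-\lambda r^2$. Then:*

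- *(a) $\mathbb E_QY_+\le D$, so that $D\ge0$;*
- *(b) $\zeta\ge e^{-1-2\omega}$ and $\zeta\ge e^{-\omega}/(11(1+D))$;*
- *(c) $\mathbb E_Q(Y+\omega)_+\le3(1+D)$.*

*Proof.* By (2), $\mathbb E_Q(Y+\omega)=D$. By (3), $P_0(Y\ge0)\ge\alpha$. By (4), $\alpha\omega=(1-\alpha)e^{-1-\omega}$.

(a) The function $(y+\omega)e^y$ is at least $ye^y+\omega$ for $y\ge0$, and at least $-e^{-1-\omega}$ everywhere. Hence

$$\zeta D\ge\mathbb E_{P_0}[Y_+e^Y]+\alpha\omega-(1-\alpha)e^{-1-\omega}=\zeta\,\mathbb E_QY_+ .$$

(b) First, $\zeta\ge\alpha=(1+\omega e^{1+\omega})^{-1}\ge e^{-1-2\omega}$. Next, the argument in (a) applied to $(y+\omega+1)e^y$ gives

$$\zeta(1+D)\ge\alpha(\omega+1)-(1-\alpha)e^{-2-\omega}\ge\frac{\alpha\omega}2\ge\frac{e^{-\omega}}{4e}. \tag{12}$$

(c) The negative part of $Y+\omega$ vanishes when $Y\ge0$. By (12),

$$\mathbb E_Q(Y+\omega)_-\le\frac{(1-\alpha)e^{-1-\omega}}\zeta=\frac{\alpha\omega}\zeta\le2(1+D).$$

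Adding $\mathbb E_Q(Y+\omega)=D$ proves the claim. □

*Proof of Lemma 1.* By (2), $\lambda r=\|\mu-\mathbb E_QT\|\le2$. When $\alpha>0$, Lemma 6(a) also gives $\lambda r^2\le\omega$. □

## C Proofs for Section 3 (Sharp finite-sample guarantees)

### C.1 Proof of Lemma 2

Keep the notation of Appendix B, and let $\rho=\mathbb E_{P_0}w^2=\mathbb E_Qw$. Since $A(\eta_\lambda)\ge-r$,

$$\log w\le r+\eta_\lambda^\top T\le2r\le2R. \tag{13}$$

**Step 1 (moderate weights).** Because $\omega>1/4$, we have $\lambda\ge\min\{2/R,1/(4R^2)\}$. It follows that, for all $R>0$,

$$e^{3R/2}\le C\lambda(e^{2R}-1). \tag{14}$$

If $R\le12$, then $\rho\le e^{2R}\le e^6e^{3R/2}$, and we are done. Assume from now on that $R>12$.

**Step 2 (large weights carry little mass).** Let $H=\{w>e^{3R/2}\}$. We claim that

$$Q(H)\le8\lambda(1+R-r). \tag{15}$$

If $r=0$, then $H$ is empty, so assume $r>0$.

*Case $\lambda R=2$.* Put $u=\eta_\lambda/r$. By (13), the nonnegative variable $1+u^\top T$ exceeds $1$ on $H$. Its $Q$-mean is $1+u^\top\mu-\lambda r\le\lambda(R-r)$. Markov's inequality gives (15).

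In the two remaining cases $\omega=\lambda R^2$, so $D=\lambda(R^2-r^2)\le2\lambda R(R-r)$.

*Case $\lambda R\le1/2$.* Here $\omega\le R/2$. On $H$, Lemma 6(b) gives $Y>3R/2-1-2\omega\ge R/4$. By Lemma 6(a), $Q(H)\le4D/R\le8\lambda(R-r)$.

*Case $1/2<\lambda R<2$.* Here $D\le\omega\le2R$. On $H$, Lemma 6(b) gives

$$Y+\omega>3R/2-\log(11(1+2R))\ge R.$$

By Lemma 6(c), $Q(H)\le3(1+D)/R\le6\lambda+6\lambda(R-r)$.

**Step 3 (combine).** Using (13), (15), and $(1+x)e^{-2x}\le1$ for $x\ge0$,

$$\rho\le e^{3R/2}+8\lambda(1+R-r)e^{2r}\le e^{3R/2}+8\lambda e^{2R}.$$

With (14) and $R>12$, this proves the lemma. □

### C.2 Proof of Theorem 1

Write $\eta=\eta_\lambda$, $\Sigma=\nabla^2A(\eta)$, and $\Sigma_n=\nabla^2A_n(\eta)$.

**Step 1 (the noise level).** Put $\ell=\min\{1,\lambda\}$ and $\gamma^2=\ell e^{2R}L/n$. The sample-size condition gives $e^{2R}L/n\le\ell/C_0$. Lemma 2 and (13) give $\rho\le C\ell e^{2R}$. Thus, for $C_0\ge1$,

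$$\sqrt{\rho L/n}+e^{2R}L/n\le C\gamma,\qquad \gamma\le\ell/\sqrt{C_0}.$$

By (14), $\ell e^{2R}\le\lambda(e^{2R}-1)+1\le C\lambda(e^{2R}-1)$. Hence $\gamma^2\le C\lambda\varepsilon_n$.

**Step 2 (concentration at one point).** Let $z_i=t_i-\nabla A(\eta)$ and $W_i=w(X_i)$. Consider the three i.i.d. sequences

$$W_i-1,\qquad W_iz_i,\qquad W_i(z_iz_i^\top-\Sigma),$$

using the Frobenius norm for the last. Each is centered, is bounded in norm by $5e^{2R}$, and has second moment at most $25\rho$. By Lemma 4, all three averages have norm at most $C\gamma$ with probability at least $1-\delta$.

Work on this event. For large $C_0$ we have $\frac1n\sum_i W_i\ge1/2$. Moreover,

$$\xi:=\nabla A_n(\eta)-\nabla A(\eta)=\frac{\sum_iW_iz_i}{\sum_iW_i},\qquad \Sigma_n-\Sigma=\frac{\sum_iW_i(z_iz_i^\top-\Sigma)}{\sum_iW_i}-\xi\xi^\top .$$

Enlarging $C_0$ if necessary, we obtain

$$\|\xi\|\le C\sqrt{\lambda\varepsilon_n},\qquad\|\xi\|\le\lambda/4,\qquad\|\Sigma_n-\Sigma\|_{\rm op}\le\lambda .$$

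**Step 3 (parameter error).** As in King-Roskamp et al. (2026), we use monotonicity of the gradient. Put $\Delta=\hat\eta_\lambda-\eta$ and $q_n=\nabla A_n(\hat\eta_\lambda)-\nabla A_n(\eta)$. By (2), $q_n+\lambda\Delta=-\xi$. By convexity, $q_n^\top\Delta\ge0$. Therefore

$$\|q_n\|^2+\lambda^2\|\Delta\|^2\le\|\xi\|^2 .$$

This proves (5) and shows that $\|\Delta\|\le1/4$.

**Step 4 (moment and KL error).** Let $q=\nabla A(\hat\eta_\lambda)-\nabla A(\eta)$. Apply Lemma 5 first to $A$ and then to $A_n$:

$$\|q\|\le\tfrac32\|\Sigma\Delta\|\le\tfrac32\big(\|\Sigma_n\Delta\|+\lambda\|\Delta\|\big)\le\tfrac32\big(2\|q_n\|+\|\xi\|\big)\le\tfrac92\|\xi\|.$$

This is (6). The two divergences in (7) sum to $q^\top\Delta\le\frac92\|\xi\|^2/\lambda$, which proves (7). Finally, (8) follows from (2), (6), and Lemma 1. □

### C.3 A three-point family

Fix a finite $\nu\in(1/4,\omega]$ and a number $r>0$ such that $a:=(1+\nu)/r\le2$. Set $\mu=-1+a$. For $0\le y\le1/3$, define

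$$P^y\ \propto\ \delta_{-1}+\frac{e^{-1-\nu}}{\nu}\,\delta_\mu+ye^{-2r}\,\delta_1 . \tag{16}$$

Since $e^{-1-\nu}/\nu\ge\alpha/(1-\alpha)$, we have $P^y(T\ge\mu)\ge\alpha$. Also $P^y(T\le\mu)\ge1/2$. So these problems lie in $\mathcal P(1,\alpha)$.

Let $h(\eta,y)$ be the mean of $1+T$ under the $\eta$-tilt of $P^y$. Then

$$h=\frac{ax+2v}{1+x+v},\qquad x=\frac{e^{a(\eta-r)}}\nu,\qquad v=ye^{2(\eta-r)}. \tag{17}$$

The calibration error is $|h-a|$, and $\partial_\eta h$ is the tilted variance of $T$. Direct calculation gives

$$h(r,0)=\frac1r,\qquad \partial_yh=\frac{e^{2(\eta-r)}(2-h)}{1+x+v}. \tag{18}$$

Thus $h$ is increasing in both arguments, and $\partial_yh\le2$ for $\eta\le r$.

### C.4 Proof of Theorem 2

**Step 1 (parameters).** Take $r=\min\{R,2/\lambda-1\}$ and $\nu=\lambda r^2$. Since $\lambda\le1/4$, we have $r\ge1$, $r\ge R-1$, and $1/4<\nu\le\omega$. Also $a=\lambda r+1/r\le2$, because this convex function of $r$ is at most $2$ at both ends of $[1,2/\lambda-1]$.

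**Step 2 (sensitivity to the rare atom).** The regularized parameter $\eta(y)$ of $P^y$ solves $h(\eta,y)+\lambda\eta=a$. By (18) and implicit differentiation,

$$\eta(0)=r,\qquad\eta'(y)=-\frac{\partial_yh}{\lambda+\partial_\eta h}\in[-2/\lambda,0].$$

So $\eta(y)\in[r-2,r]$ for $y\le\lambda$.

On the rectangle $\eta\in[r-2,r]$, $y\in[\lambda/2,\lambda]$, we have

$$x\le4,\qquad e^{-4}\lambda/2\le v\le\lambda,\qquad h\le1/r+2\lambda\le3/2.$$

Hence $\partial_yh\ge c$ there. The variance satisfies

$$c\lambda\le\frac{4v}{(1+x+v)^2}\le\partial_\eta h\le a^2x+4v\le\lambda(1+1/\nu)^2+4\lambda\le29\lambda . \tag{19}$$

It follows that $-\eta'(y)\ge c/\lambda$ on $[\lambda/2,\lambda]$.

**Step 3 (two close laws).** Set

$$s^2=\min\Big\{1,\frac{e^{2r}L}{8\lambda n}\Big\},\qquad y_0=\frac\lambda2,\qquad y_1=(1+s)\frac\lambda2 .$$

Then $s^2\ge c\bar\varepsilon_n/\lambda$ and $\eta(y_0)-\eta(y_1)\ge cs$.

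Write $P^{y_j}=(1-p_j)P^0+p_j\delta_1$, where $P^0$ is (16) with $y=0$. Then $p_0\le\lambda e^{-2r}/2$ and $p_0\le p_1\le(1+s)p_0$. By data processing and $\mathrm{KL}\le\chi^2$,

$$\mathrm{KL}(P^{y_1}\|P^{y_0})\le\frac{(p_1-p_0)^2}{p_0(1-p_0)}\le s^2\lambda e^{-2r}\le\frac L{8n}.$$

**Step 4 (the three losses).** Let $\eta_*$ be the midpoint of $\eta(y_0)$ and $\eta(y_1)$. Apply (11) to the event $\{\tilde\eta\le\eta_*\}$. For some $j$, with probability greater than $\delta$ under $P^{y_j}$, the point $\eta_*$ lies between $\eta(y_j)$ and $\tilde\eta$.

All three losses increase as $\tilde\eta$ moves away from $\eta(y_j)$. For the KL loss, this follows from

$$\mathrm{KL}(Q_{\tilde\eta}\|Q_\eta)=\int_\eta^{\tilde\eta}(t-\eta)A''(t)\,dt.$$

The losses are therefore at least their values at $\eta_*$. By (19), these values are at least $cs$, $c\lambda s$, and $c\lambda s^2$, respectively. □

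## D Proofs for Section 4 (The logarithmic barrier)

*Proof of Theorem 3(a).* Let $R_n=\frac12(\log n-3\log\log n)$, so that $\lambda_n=\omega/R_n^2$. For large $n$ we have $R\le R_n$, $e^{2R}\le n/\log^3n$, and $1/\lambda_n\le\log^2n$. The condition of Theorem 1 therefore holds once $n$ is large, and $\varepsilon_n\le L/\log^3n$. By (8), the calibration error is at most

$$\frac\omega{R_n}+\frac{C\sqrt{\omega L}}{R_n\log^{3/2}n}=(2+o(1))\frac\omega{\log n}.\qquad\square$$

*Proof of Theorem 3(b).* Use (16) with $\nu=\omega$, $r=\frac12\log n$, $y_0=1/n$, and $y_1=1/3$. This is admissible for large $n$.

The two laws are mixtures of the same law with $\delta_1$, and both mixing weights are at most $1/(3n)$. Their total variation distance is thus at most $1/(3n)$. By (11), one of the following has probability at least $1/3$.

- Under $P^{y_0}$, the estimate satisfies $\tilde\eta\le r$. By (18), the calibration error is then at least
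$$a-h(r,y_0)\ge a-\frac1r-\frac2n=\frac\omega r-\frac2n.$$
- Under $P^{y_1}$, the estimate satisfies $\tilde\eta>r$. By (17), $h(\tilde\eta,y_1)\ge h(r,1/3)\ge1/8$. The calibration error is then at least $1/8-(1+\omega)/r$, which exceeds $\omega/r$ for large $n$.

Since $\omega/r=2\omega/\log n$, the claim follows. □

## E Proofs for Section 5 (Capped tilts)

In this appendix, $P_0[f]$ denotes integration over a fresh $X\sim P_0$, with the sample held fixed.

### E.1 Proof of Lemma 3

The set of densities $\{w:0\le w\le1/\alpha,\ P_0[w]=1\}$ is convex and weak-$*$ compact in $L^\infty(P_0)$. Its image under $w\mapsto P_0[wT]$ is therefore convex and compact.

Suppose that the image omits $\mu$. Then some unit vector $u$ satisfies $P_0[w\,u^\top(T-\mu)]<0$ for every such $w$. The normalized indicator of $\{u^\top T\ge u^\top\mu\}$ is such a density and contradicts this inequality. So there is a calibrated density bounded by $1/\alpha$, and its KL divergence is at most $\log(1/\alpha)$. □

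### E.2 Proof of Theorem 4

By assumption, $\Gamma\le1/30$ and $K_M\le\log M$. Note that $\beta M=L/(\beta n)=\Gamma$ and $\|\phi\|^2\le2$. Also,

$$\|g_i\|^2\le(1-w_i(X_i))^2+w_i(X_i)^2\le\min\{2M^2,\ 1+2Mw_i(X_i)\}. \tag{20}$$

**Step 1 (drift plus entropy).** Let $f(z)=z\log z-z+1\ge0$. For each $x$, the number $w_i(x)$ minimizes $f(z)-z\,\theta_i^\top\phi(x)$ over $z\in[0,M]$.

Any density $w^*$ admissible for $K_M$ has $P_0[w^*\phi]=e_0$, and $P_0[f(w^*)]$ is its KL divergence from $P_0$. Compare $w_i$ with $w^*$ pointwise, integrate, and take the infimum over $w^*$. This gives

$$\theta_i^\top\mathbb E_{i-1}g_i\le K_M-P_0[f(w_i)].$$

Define $\Phi_i=\kappa\,\psi(\beta S_i)e^{-2\beta^2V_i}$. Since $\beta\|g_i\|\le1/2$, inequality (10) gives $\Phi_i\le\Phi_{i-1}+\theta_i^\top g_i$. Summing, taking expectations, and using convexity of $f$, we obtain

$$\frac1n\mathbb E\,\Phi_n+\mathbb E\,P_0[f(\bar w)]\le K_M+\delta\log M. \tag{21}$$

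**Step 2 (the observed residual).** By (21), $\mathbb E\Phi_n/\kappa\le1+1/\delta\le2/\delta$. With probability at least $1-\delta/2$, we therefore have $\Phi_n/\kappa\le4/\delta^2$. On this event,

$$\beta\|S_n\|\le2\beta^2V_n+2L .$$

Put $x=\|S_n\|/n$. The first coordinate of $S_n$ shows that $\frac1n\sum_iw_i(X_i)\le1+x$. By (20), $V_n/n\le M(3+2x)$. Thus $x\le\Gamma(8+4x)$, and so $x\le10\Gamma$.

**Step 3 (the population residual).** Let $G=e_0-P_0[\bar w\phi]$ and $s=P_0[\bar w]$, so that $|s-1|\le\|G\|$. The martingale differences $d_i=g_i-\mathbb E_{i-1}g_i$ satisfy

$$nG=S_n-\sum_id_i,\qquad\|d_i\|\le2\sqrt2M,\qquad\mathbb E_{i-1}\|d_i\|^2\le2MP_0[w_i].$$

By Lemma 4, $\|\frac1n\sum_id_i\|\le\Gamma(2s+1)$ with probability at least $1-\delta/2$.

Let $E$ be the intersection of this event with the event of Step 2. On $E$ we have $\|G\|\le10\Gamma+\Gamma(3+2\|G\|)$, and hence $\|G\|\le14\Gamma<1/2$. In particular, $s\ge1/2$. Consequently,

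$$\frac{d\bar Q}{dP_0}=\frac{\bar w}s\le2M,\qquad\big\|\mathbb E_{\bar Q}[T]-\mu\big\|\le\frac{b\|G\|}s\le28b\Gamma .$$

**Step 4 (KL cost).** Expanding $f$ gives $P_0[f(\bar w)]=s\,\mathrm{KL}(\bar Q\|P_0)+f(s)$. On $E$ we have $1/s\le1+28\Gamma$, so

$$\mathrm{KL}(\bar Q\|P_0)\le(1+28\Gamma)P_0[f(\bar w)].$$

Since $\theta_1=0$, we have $w_1\equiv1$ and $s\ge1/n$ for every sample. Hence $\mathrm{KL}(\bar Q\|P_0)\le\log(Mn)$ always. Combining the two bounds with (21),

$$\mathbb E\,\mathrm{KL}(\bar Q\|P_0)\le(1+28\Gamma)(K_M+\delta\log M)+\delta\log(Mn).$$

The claim follows because $28\Gamma\le1$. □

### E.3 Proof of Proposition 1

Take $\mu=0$ and $s=\frac14\sqrt{L/(\alpha n)}\le1/4$. Under hypothesis $j\in\{0,1\}$, let $T=B$ with probability $p_j$ and $T=-B$ otherwise, where $p_0=\alpha$ and $p_1=(1+s)\alpha$. Both problems lie in $\mathcal P(B,\alpha)$. The KL divergence of the second law from the first is at most $2\alpha s^2=L/(8n)$.

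A weight function $\tilde w$ produces the mean $B\tanh(x_j/2)$, where

$$x_j=\log\frac{p_j}{1-p_j}+\log\frac{\tilde w(B)}{\tilde w(-B)}.$$

Either both $x_j$ are infinite, or $x_1-x_0\ge\log(1+s)\ge s/2$. So every output has calibration error at least $B\tanh(s/8)\ge Bs/9$ under at least one hypothesis. Apply (11) to the event that the output has error at least $Bs/9$ under hypothesis $0$. □

### E.4 Proof of Corollary 1

For every $u$, the variables $u^\top(T^b-\mu)$ and $u^\top(T-\mu)$ have the same sign. So $\mu$ has the same depth under $T^b$ as under $T$, and Lemma 3 and Theorem 4 apply to $T^b$.

On the event of Theorem 4 we have $d\bar Q/dP_0\le2/\alpha$. Therefore

$$\mathbb E_{\bar Q}\|T-T^b\|\le\frac2\alpha\mathbb E_{P_0}(\|T-\mu\|-b)_+,$$

which proves the first claim. Under the exponential moment assumption, the last expectation is at most $2\sigma e^{-b/\sigma}=2\sigma/n$. The second claim follows because $\alpha n\ge1$. □
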